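# Optimal Convergence Rates of Compositional Classifiers in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary classification on $[0,1]^d$ under the Tsybakov noise condition with exponent $s<\infty$. The conditional class probability is composed of Hölder-$\beta$ functions of $d_*$ variables, with $\beta\ge1$, and of maxima of up to $d_\star$ variables. Zhang, Shi and Zhou found the optimal rate in this model for fixed $d$. We determine, up to logarithmic factors in the sample size, how the minimax excess risk depends jointly on $n$, $d$ and $d_\star$. Put $\rho=d_*/\beta$ and $\mu=(\log d)/n$. For a sufficiently large fixed architecture, unrestricted maxima, $n\le d\le e^n$ and a bounded input density, the rate is
$$
n^{-\frac{s+1}{s+2+(\rho\vee1)}}+\begin{cases}\mu^{\frac{s+1}{s+3}},& s\le1,\\[2pt] \mu^{\frac{s}{s+1}}+\mu^{1/2}\,n^{-\frac{s-1}{2(s+\rho)}},& s>1.\end{cases}
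$$
Thus smoothness beyond $\beta=d_*$ brings no gain, and there is a phase transition at $s=1$. Below the transition, ReLU networks trained with hinge loss are optimal. Above it, the inputs alone reveal relevant coordinates, and polynomially many unlabelled inputs remove the cost of searching among the $d$ coordinates.

## 1 Introduction

This paper concerns binary classification when the input dimension may be far larger than the sample size.

We begin with the setting. Let $P$ be a distribution on $[0,1]^d\times\{-1,1\}$ with marginal $P_X$. Its conditional class probability (CCP) function is $\eta_P(x)=P(\{1\}|x)$, and we put $f_P=2\eta_P-1$. The excess 0-1 risk of a function $f$ is
$$
\mathcal E_P(f)=\int|f_P|\,\mathbb 1\{\operatorname{sgn}f\neq\operatorname{sgn}f_P\}\,dP_X .
$$
An estimator sees $n$ independent pairs drawn from $P$, together with $N-n\ge0$ further independent inputs without labels. The usual supervised problem is the case $N=n$. For a family $\mathcal P$ of distributions, the minimax risk is
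$$
\mathfrak R(\mathcal P)=\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f).
$$

Zhang, Shi and Zhou [17] make two assumptions. The first is the noise condition
$$
P_X(|f_P|\le t)\le\alpha t^s,\qquad 0<t\le\tau. \tag{1}
$$
The second is that $\eta_P$ belongs to the space $\mathcal G_d^{\mathbf{CHOM}}(q,K,d_\star,d_*,\beta,r)$. Its members have $q+1$ layers of at most $K$ nodes. Each node is a Hölder-$\beta$ function of $d_*$ variables or a maximum of at most $d_\star$ variables. For $\beta\ge1$ they prove that the optimal rate is
$$
\psi_n:=n^{-\frac{s+1}{s+2+\rho}},\qquad \rho:=d_*/\beta ,
$$
and that it stays the same if $P_X$ is required to have a bounded density.

Neither $d$ nor $d_\star$ occurs in $\psi_n$, but both occur in the constant in front of it. Moreover, maximum nodes are the only way for a fixed architecture to involve more than a bounded number of coordinates. We therefore ask: *what do the maximum nodes cost when $d$ and $d_\star$ grow with $n$?*

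Earlier work suggests an answer. In sparse nonparametric regression, the minimax risk is the sum of a term for estimating the function and a term for selecting the variables (Raskutti, Wainwright and Yu [11]; Yang and Tokdar [15]). In sparse linear classification under (1), selecting $k$ variables costs $(k\log(ed/k)/n)^{(s+1)/(s+2)}$ (Abramovich and Grinshtein [1]). We show that a sum of this form is correct for arbitrary marginals. It is not correct under the bounded density assumption of [2, 17].

Other results on compositional models address different questions. Schmidt-Hieber [12] treats regression in fixed dimension. Recent extensions treat inputs of low intrinsic dimension [9] and norm-constrained networks [6]. In the max-pooling model of Kohler, Krzyżak and Walter [8], the maximum runs over known image positions, so no set of coordinates has to be learned. Using unlabelled data to discard hypotheses is a familiar idea in semi-supervised learning [3, 13], where it rests on a compatibility or cluster assumption. Here no such assumption is added: the effect follows from (1) and the density bound. To our knowledge, the exponents in the abstract and the transition at $s=1$ are new.

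Our contributions are as follows.

- Theorem 1 is a screening inequality. From unlabelled data it finds a small set of coordinates outside which the input looks uniform to every test in a given family.
- For arbitrary marginals we find the minimax risk up to constants (Theorems 2 and 5). It shows that $\psi_n$ remains the rate exactly when $d_\star\log(ed/d_\star)\lesssim n^{\rho/(s+2+\rho)}$.
- Under a tail condition implied by bounded density, ReLU networks trained with hinge loss are optimal up to logarithmic factors, even for exponentially large $d_\star$ (Theorems 3 and 5).
- Under bounded density with $s>1$, we obtain a faster rate and prove that it is optimal up to powers of $\log N$, for every $N\ge n$ (Theorems 4 and 6).

Section 2 presents the screening inequality, Section 3 the upper bounds and Section 4 the lower bounds. Section 5 concludes. Appendix A contains definitions, Appendix B the proofs, and Appendix C some special cases.

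### 1.1 Conventions and Notations

The parameters $q,K,d_*,\beta,r,s,\alpha,\tau$ and $\Lambda$ are fixed. We assume $\beta\ge1$, $0\le s<\infty$, $\Lambda>1$, $d_*\le K$, and $\alpha\ge1$ if $\tau\ge1$. The remaining parameters vary freely subject to
$$
d\ge 3\vee d_*,\qquad 2\le d_\star\le d,\qquad 3\vee\log d\le n\le N .
$$
**Constants depend only on the fixed parameters.** We write $a\lesssim b$ if $a\le Cb$, and $a\preceq b$ if $a\le C(\log N)^Cb$. We write $a\approx b$ if $a\preceq b\preceq a$. No power of $\log d$ is hidden in this notation. Condition (1) gives $P_X(|f_P|\le t)\lesssim t^s$ for all $t>0$.

We set $\operatorname{sgn}0=1$. Lebesgue measure is $\lambda$, truncation to $[-\varepsilon,\varepsilon]$ is $\mathbf T_\varepsilon$, and $[d]=\{1,\dots,d\}$. For $I\subset[d]$ let $M_I(x)=\max_{i\in I}x_i$, with the convention $M_\varnothing=1$. Finally,
$$
\mu=\frac{\log d}{n},\qquad V=d_\star\log\frac{ed}{d_\star},\qquad \Phi(u)=\min\Big\{(d_\star u)^{\frac{s+1}{s+2}},\,u^{\frac{s+1}{s+3}}\Big\}.
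$$

## 2 A Screening Inequality

Let $Q$ be a probability measure on $[0,1]^d$ and let $S\subset[d]$. Draw $X\sim Q$, keep the coordinates in $S$, and replace the others by independent uniform variables. Denote the resulting law by $Q^S$.

**Theorem 1.** *Let $\mathcal A$ be a nonempty finite family of Borel sets, each $A\in\mathcal A$ depending only on a set $J_A$ of at most $\kappa$ coordinates, where $\kappa\geq1$. Let $\hat Q$ be the empirical measure of $N$ independent draws from a law $Q$ with density at most $\Lambda$. Put*
$$
\Delta^2=N^{-1}\log(2^{\kappa+1}N|\mathcal A|).
$$
*There is a set $\hat S\subset[d]$, computed from $\hat Q$, such that with probability at least $1-1/N$ we have $|\hat S|\le\kappa N\log\Lambda$ and*
$$
\Big|\sqrt{\hat Q(A)}-\sqrt{Q(A)}\Big|\le\Delta,\qquad \Big|\sqrt{Q^{\hat S}(A)}-\sqrt{Q(A)}\Big|\le5\Delta\qquad\text{for all }A\in\mathcal A.
$$

The proof, in Appendix B.1, is an empirical version of the entropy increment argument used for regularity lemmas (see Tao [14]). Two features matter for us. The bound on $|\hat S|$ does not involve $d$, so coordinates in $\hat S$ are cheap to name. Also, the comparison is between square roots, so it is informative for events of probability as small as $\Delta^2$.

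## 3 Generalization Upper Bounds

We consider three models $\mathcal P^{\rm all}\supset\mathcal P^{\rm tail}\supset\mathcal P^{\rm dens}$.

- $\mathcal P^{\rm all}$ is the model of [17]. It consists of all $P$ that satisfy (1) and have a version of $\eta_P$ in $\mathcal G_d^{\mathbf{CHOM}}(q,K,d_\star,d_*,\beta,r)$.
- $\mathcal P^{\rm tail}$ additionally requires
$$
P_X(M_I\le1-t)\le\Lambda e^{-t|I|/2}\qquad\text{for all }I\subset[d],\ t\in[0,1]. \tag{2}
$$
- $\mathcal P^{\rm dens}$ requires that $P_X$ have a density bounded by $\Lambda$. This implies (2).

Condition (2) holds, for example, for independent coordinates with densities at least $1/2$. In high dimension, the density bound is much stronger than (2).

**Theorem 2.** $\ \mathfrak R(\mathcal P^{\rm all})\lesssim\psi_n+(1\wedge V/n)^{\frac{s+1}{s+2}}$.

Under (2), a maximum of $k$ coordinates lies within about $1/k$ of $1$. At accuracy $t$, maxima of many more than $1/t$ coordinates can therefore be replaced by a constant. This leads to the next result. The space $\mathcal F^{\mathbf{NN}}(\mathsf G,\mathsf S,\kappa)$ consists of ReLU networks of depth $\mathsf G$ and size $\mathsf S$ that read at most $\kappa$ coordinates (Appendix A).

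**Theorem 3.** *Let $N=n$. For the values of $\mathsf G,\mathsf S,\kappa$ given in Appendix B.2, the empirical hinge risk minimizer $\hat f^{\mathbf{NN}}$ over $\mathcal F^{\mathbf{NN}}(\mathsf G,\mathsf S,\kappa)$ satisfies*
$$
\sup_{P\in\mathcal P^{\rm tail}}\mathbb E\,\mathcal E_P(\hat f^{\mathbf{NN}})\preceq\psi_n+\Phi(\mu).
$$

Theorems 2 and 3 are derived in Appendix B.2 from the oracle inequality of [17]. Our main upper bound needs a different method. For $s>1$ define
$$
\nu=\frac{\log d}{N},\qquad h=\max\Big\{N^{-\frac1{s+\rho}},\ \min\big\{(d_\star\nu)^{\frac1s},\,\nu^{\frac1{s+1}}\big\}\Big\},\qquad W=h^{s-1}. \tag{3}
$$

**Theorem 4.** *If $s>1$, then*
$$
\mathfrak R(\mathcal P^{\rm dens})\preceq\psi_n+\Phi(1/n)+\min\big\{\sqrt{\mu W},\,W\big\}.
$$

Appendix B.3 contains the proof, whose idea is the following. A Lipschitz function that changes sign along a uniform coordinate puts mass at least of order $t$ on $\{|f|\le t\}$. For $s>1$ this contradicts (1), so the marginal must have a gap along the decision boundary. Theorem 1 detects such gaps down to width $h$.

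After screening, a maximum of $k$ coordinates outside $\hat S$ can affect the Bayes label only with probability about $W/k$. Naming these coordinates costs $k\log d$. The resulting estimation error is $\sqrt{(W/k)\cdot k\mu}=\sqrt{\mu W}$, whatever $k$ is.

## 4 Minimax Lower Rates

In this section we assume $q\ge7$, $K\ge6$, $d_*\ge2$, $r\ge r_0(\beta,d_*,\Lambda)$, and that $n$ exceeds a constant.

**Theorem 5.** *For every $N\ge n$:*

1. $\mathfrak R(\mathcal P^{\rm all})\gtrsim\psi_n+(1\wedge V/n)^{\frac{s+1}{s+2}}$.
2. $\mathfrak R(\mathcal P^{\rm dens})\gtrsim\psi_n+\Phi(1/n)$.
3. $\mathfrak R(\mathcal P^{\rm tail})\gtrsim\Phi(\mu)/\log n$. *If $s\le1$, the same bound holds for $\mathcal P^{\rm dens}$.*

The proof, in Appendix B.4, uses one marginal for all hypotheses, as in [2, 17]. For $s>1$, a bounded density cannot have a gap in every coordinate at once. The marginal must then depend on the hypothesis, and we have to hide this dependence.

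**Theorem 6.** *If $s>1$, then*
$$
\mathfrak R(\mathcal P^{\rm dens})\gtrsim\frac1{\log N}\min\big\{\Phi(\mu),\,\sqrt{\mu W},\,W\big\}.
$$

This is proved in Appendix B.5 by moving the gap with a random compositional function. Theorems 2–6 together give the following rates.

| Model | Minimax risk |
|---|---|
| $\mathcal P^{\rm all}$ | $\asymp\psi_n+(1\wedge V/n)^{\frac{s+1}{s+2}}$ |
| $\mathcal P^{\rm tail}$, and $\mathcal P^{\rm dens}$ with $s\le1$ | $\approx\psi_n+\Phi(\mu)$ |
| $\mathcal P^{\rm dens}$ with $s>1$ | $\approx\psi_n+\Phi(1/n)+\min\{\Phi(\mu),\sqrt{\mu W},W\}$ |

For $N=n$ and $d_\star\ge n$, the table gives the formula in the abstract (Appendix C). We note three consequences.

First, smoothness saturates. If $d_\star=d$ is a power of $n$ with $d\geq n$, the rate over $\mathcal P^{\rm dens}$ is $\approx\psi_n$ exactly when $\beta\le d_*$. For larger $\beta$ it is that of a Lipschitz CCP function of one variable.

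Second, the three models separate, although they have the same rate for fixed $d$. Take $s=3$, $\rho=1$, $d_\star=d$, $\log d=\sqrt n$ and $N=n$. The rates for $\mathcal P^{\rm all}$, $\mathcal P^{\rm tail}$ and $\mathcal P^{\rm dens}$ are then $1$, $n^{-1/3}$ and $n^{-3/8}$.

Third, unlabelled data can improve the rate over $\mathcal P^{\rm dens}$ polynomially if and only if $s>1$. In that case, taking $N$ to be a sufficiently large power of $n$ makes $W\le1/n$. The rate becomes $\psi_n+\Phi(1/n)$, in which $d$ does not appear.

## 5 Conclusion and Future Work

We have determined the joint dependence of the minimax risk on $n$, $N$, $d$ and $d_\star$ in the compositional model with $\beta\ge1$, up to logarithmic factors.

Several questions remain. We have not treated $\beta<1$ or a growing width $K$, and we have not optimized the logarithms or the depth needed for the lower bounds. The estimator of Theorem 4 is an exhaustive search over a finite class. We do not know whether hinge risk minimization over a network class fixed in advance can attain its rate.

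## Appendix A. Detailed Definitions of Some Spaces

The Hölder-$\beta$ norm of a function is the sum of two terms. One is the largest supremum norm of its derivatives of order less than $\beta$. The other is the largest $(\beta+1-\lceil\beta\rceil)$-Hölder seminorm of its derivatives of order $\lceil\beta\rceil-1$.

Following [16, 17], $\mathcal G_d^{\mathbf{CHOM}}(q,K,d_\star,d_*,\beta,r)$ consists of the functions $F_q\circ\dots\circ F_0$ of the following form. The layer $F_0$ is defined on $[0,1]^d$ and the other layers on $[0,1]^K$. The layer $F_q$ is real-valued and the others take values in $[0,1]^K$. Each component of a layer, called a *node*, is either the maximum of between $1$ and $d_\star$ inputs, or a function of $d_*$ inputs with Hölder-$\beta$ norm at most $r$.

The space $\mathcal F^{\mathbf{NN}}(\mathsf G,\mathsf S,\kappa)$ consists of ReLU networks on $[0,1]^d$ with at most $\mathsf G$ hidden layers and all parameters in $[-1,1]$. The width and the number of nonzero parameters are at most $\mathsf S$. The first weight matrix has at most $\kappa$ nonzero columns.

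## Appendix B. Proofs of Main Results

Put $m=Kd_*$ and $\mathcal K=2\mathcal G_m^{\mathbf{CHOM}}(q,K,K,d_*,\beta,r)-1$. Give each node of the first layer its own $d_*$ arguments, and regard a coordinate as the maximum over a singleton. This shows that every $P\in\mathcal P^{\rm all}$ has
$$
f_P=G^*(M_{I_1^*},\dots,M_{I_m^*}),\qquad G^*\in\mathcal K,\quad 1\le|I_j^*|\le d_\star. \tag{B.1}
$$
The class $\mathcal K$ does not depend on $d$ or $d_\star$. Since $\beta\ge1$, its members are $L$-Lipschitz in the supremum norm, with $L=(1\vee rd_*)^{q+1}$.

We use the following known results. Covering numbers $\mathcal N$ refer to the supremum norm.

- **(F1)** [17, Lemma B.4]. For $t\le1$, $\log\mathcal N(\mathcal K,t)\lesssim t^{-\rho}$.
- **(F2)** [17, Theorem B.1]. Under (1), the empirical hinge risk minimizer over a class $\mathcal F$ has expected excess 0-1 risk at most $C(H/n)^{\frac{s+1}{s+2}}+2\inf_{f\in\mathcal F}\mathcal E_P^{\rm hinge}(f)$, where $H=\log(3\vee\mathcal N(\mathcal F,1/n))$. If $|f|\le1$, the excess hinge risk is $\mathcal E_P^{\rm hinge}(f)=\int|f-\operatorname{sgn}f_P|\,|f_P|\,dP_X$.
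- **(F3)** [16, Lemma C.14]. For $t\le1/2$, each $G\in\mathcal K$ is uniformly within $t$ of a ReLU network with parameters in $[-1,1]$, depth $O(\log\frac1t)$, and width and number of nonzero parameters $O(t^{-\rho}\log\frac1t)$.
- **(F4)** [16, Theorem A.1]. The networks of Appendix A that read a given set of $\kappa$ coordinates have $\log\mathcal N(\cdot,1/n)\lesssim(\mathsf S+\mathsf G\kappa)\,\mathsf G\log(\mathsf S\mathsf G\kappa n)$.
- **(F5)** [17, Theorem 5]. For $r$ and $n$ larger than constants, $\mathfrak R(\mathcal P^{\rm dens})\gtrsim\psi_n$. The constants there do not depend on $d$. All hypotheses in its proof share one marginal, so the bound holds for every $N$.

### B.1 Proof of Theorem 1

For each $A$ and $S$, the number $Q^S(A)$ is the $Q$-mean of a $[0,1]$-valued function that depends only on $A$ and $S\cap J_A$. The number $\hat Q^S(A)$ is its empirical mean. There are at most $2^\kappa|\mathcal A|$ such functions.

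The binary relative entropy satisfies $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$. Hoeffding's inequality in relative entropy form [5, Theorem 1] and a union bound therefore show that, with probability at least $1-1/N$,
$$
\Big|\sqrt{\hat Q^S(A)}-\sqrt{Q^S(A)}\Big|\le\Delta\qquad\text{for all }A\text{ and }S. \tag{B.2}
$$
The case $S=[d]$ is the first inequality of the theorem.

Start with $S=\varnothing$. As long as some $A$ has $|\hat Q(A)^{1/2}-\hat Q^S(A)^{1/2}|>3\Delta$, replace $S$ by $S'=S\cup J_A$. The set grows strictly at each step, so the procedure stops at some $\hat S$. The stopping rule and (B.2) give the second inequality.

At each step $Q^{S'}(A)=Q(A)$. On the event (B.2), the chain rule and the data processing inequality give
$$
\mathrm{KL}(Q^{S'}\|\lambda)-\mathrm{KL}(Q^S\|\lambda)=\mathrm{KL}(Q^{S'}\|Q^S)\ge\Big(\sqrt{Q(A)}-\sqrt{Q^S(A)}\Big)^2>\Delta^2\ge\frac1N .
$$
Since $0\le\mathrm{KL}(Q^S\|\lambda)\le\log\Lambda$ for all $S$, there are at most $N\log\Lambda$ steps. Each adds at most $\kappa$ coordinates. ∎

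### B.2 Proofs of Theorems 2 and 3

For $t\le1$, fix a minimal $(t/2)$-net $\mathcal K_t$ of $\mathcal K$ and put
$$
k_t=\min\{d_\star,\lceil4L\,t^{-1}\log N\rceil\}.
$$
Let $\mathcal M_t$ be the set of tuples $(G,I_1,\dots,I_m)$ with $G\in\mathcal K_t$ and $0\le|I_j|\le k_t$. Each tuple defines a function $g=G(M_{I_1},\dots,M_{I_m})$. By (F1),
$$
\log|\mathcal M_t|\lesssim t^{-\rho}+k_t\log d. \tag{B.3}
$$

**Lemma B.1.** *For $f_P$ as in (B.1), there is $g\in\mathcal M_t$ with $I_j\in\{I_j^*,\varnothing\}$ for all $j$, such that $Q(|f_P-g|>t)\le m\Lambda/N$ for every law $Q$ satisfying (2).*

*Proof.* Take $G$ within $t/2$ of $G^*$. Put $I_j=I_j^*$ if $|I_j^*|\le k_t$, and $I_j=\varnothing$ otherwise. In the second case $|I_j^*|\ge4Lt^{-1}\log N$, so (2) gives $Q(M_{I_j^*}\le1-\frac t{2L})\le\Lambda/N$. Outside these at most $m$ events, $|f_P-g|\le t$. ∎

*Proof of Theorem 2.* Take $t=\psi_n^{1/(s+1)}$. Let $\mathcal F$ consist of the functions $\operatorname{sgn}G(M_{I_1},\dots,M_{I_m})$ with $G\in\mathcal K_t$ and $|I_j|\le d_\star$. Then $\log|\mathcal F|\lesssim t^{-\rho}+V$. Some member agrees with $\operatorname{sgn}f_P$ on $\{|f_P|>t\}$, so its excess hinge risk is $\lesssim t^{s+1}$. Apply (F2). ∎

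*Proof of Theorem 3.* Define $t$ by $t^{s+1}=\psi_n\vee\Phi(\mu)$. We may assume $t\le1/2$, since otherwise the claim is trivial. By the definitions of $\psi_n$ and $\Phi$,
$$
t^{-\rho}+k_t\log d\preceq nt^{s+2}.
$$
With a sufficiently large constant $C$, take
$$
\kappa=mk_t\wedge d,\qquad \mathsf G=C\log n,\qquad \mathsf S=C(t^{-\rho}+k_t)\log n .
$$
By (F4) and a union over the sets of coordinates, $H\preceq\mathsf S+\kappa\log d\preceq nt^{s+2}$.

Let $g$ be given by Lemma B.1. Since $a\vee b=(a-b)_++b_+$ for $a,b\ge0$, each $M_{I_j}$ is computed exactly with $O(\log n)$ layers and $O(k_t+\log n)$ nonzero parameters. Compose these networks with the one from (F3) to get a network $\tilde g$ with $|\tilde g-g|\le t$.

A further $O(\log n)$ layers of bounded width compute $\mathbf T_1(2^j\tilde g)$ with $j=\lceil\log_2(1/t)\rceil$. This function equals $\operatorname{sgn}f_P$ wherever $|f_P|>3t$ and $|f_P-g|\le t$. Its excess hinge risk is therefore $\lesssim t^{s+1}+1/n$, and (F2) completes the proof. ∎

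### B.3 Proof of Theorem 4

We need a form of the isoperimetric inequality for the exponential law (cf. [4]).

**Lemma B.2.** *Let $v,v'$ be independent, each the maximum of $k$ independent uniform variables. If $\varphi$ is $L$-Lipschitz on $[0,1]$ and $h>0$, then*
$$
\mathbb P\big(\operatorname{sgn}\varphi(v)\ne\operatorname{sgn}\varphi(v')\big)\le2\Big(1+\frac L{kh}\Big)\,\mathbb P(|\varphi(v)|\le h).
$$

*Proof.* Write $v=e^{-T/k}$ with $T$ standard exponential. The map $t\mapsto\varphi(e^{-t/k})$ is $(L/k)$-Lipschitz on $[0,\infty)$. If it has no zero, the left side vanishes.

Otherwise let $t_0$ be its first zero. The sign is constant on $[0,t_0)$, so the left side is at most $2e^{-t_0}$. With $a=kh/L$, the map is at most $h$ in absolute value on $[t_0,t_0+a]$. This interval has probability $e^{-t_0}(1-e^{-a})\ge e^{-t_0}a/(1+a)$. ∎

**Step 0: parameters.** Define $\varepsilon$ and $k_0$ by
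$$
\varepsilon^{s+1}=\max\big\{\psi_n,\ \Phi(1/n),\ \sqrt{\mu W}\wedge W\big\},\qquad k_0=\lfloor W\varepsilon^{-s}\rfloor .
$$
We may assume $\varepsilon<1$.

We have $h\le\varepsilon$. This is clear if $h=N^{-1/(s+\rho)}$. Otherwise $h^{s+1}\le\mu$, and so $\sqrt{\mu W}\wedge W\ge h^s\geq h^{s+1}$.

By (3), $h^{-\rho}\le Nh^s$ and $(d_\star\wedge h^{-1})\log d\le Nh^s$. Together with (B.3) and the definition of $\varepsilon$, this gives
$$
1+k_h+\log|\mathcal M_h|+\log|\mathcal M_\varepsilon|\preceq Nh^s,\qquad k_\varepsilon\le k_h\preceq 1/h,\qquad \varepsilon^{-\rho}+k_\varepsilon\preceq n\varepsilon^{s+2}. \tag{B.4}
$$

If $W>\varepsilon^{s+1}$, then $\mu W\le\varepsilon^{2s+2}$ by the definition of $\varepsilon$. If $W\le\varepsilon^{s+1}$, then $k_0=0$. In both cases $k_0\mu\le\varepsilon^{s+2}$, and every integer $k$ with $k_0<k<W\varepsilon^{-s-1}$ satisfies
$$
W/k\le\varepsilon^s,\qquad \mu W\le\varepsilon^{2s+2},\qquad k\mu\le\varepsilon^{s+1}. \tag{B.5}
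$$

**Step 1: candidates.** A *candidate* is a tuple in $\mathcal M_\varepsilon$, with function $g$, together with disjoint *blocks* $B_1,\dots,B_p\subset J:=\bigcup_jI_j$. We require that
$$
0\le p\le2^m,\qquad k_0<|B_1|\le\dots\le|B_p|,
$$
and that each block be contained in or disjoint from each $I_j$. In particular $|B_i|\le k_\varepsilon$. Let $v_i=M_{B_i}(x)$, and let $z$ collect the coordinates outside the blocks. Then $g$ is a function of $(z,v_1,\dots,v_p)$.

A *chain* is a sequence of measurable $\{\pm1\}$-valued functions $c_i(z,v_1,\dots,v_i)$, $0\le i\le p$, such that $c_p=\operatorname{sgn}g$ wherever $|g|>\varepsilon$. Its *cost at $z$* is
$$
\sum_{i=1}^p|B_i|\,\mathbb P(c_i\ne c_{i-1}),
$$
where the block coordinates are independent and uniform.

Backward induction gives a chain of least cost for all $z$ simultaneously. For $c=\pm1$, put $U_p(c)=\infty$ if $cg<-\varepsilon$, and $U_p(c)=0$ otherwise. Then put
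$$
U_{i-1}(c)=\mathbb E_{v_i}\min\{U_i(c),\,|B_i|+U_i(-c)\}.
$$
Let $c_0$ minimize $U_0$, with ties resolved as $+1$. Let $c_i=c_{i-1}$ if $U_i(c_{i-1})\le|B_i|+U_i(-c_{i-1})$, and $c_i=-c_{i-1}$ otherwise. From now on $(c_i)$ denotes this chain. It depends only on the coordinates in $J$, and its construction does not involve $P$.

The *output* of the candidate is $c_{i^*}$, where $i^*$ is the number of blocks with $|B_i|<W\varepsilon^{-s-1}$.

The *skeleton* of the candidate consists of $G$, the sets $I_j\setminus\bigcup_iB_i$, the block sizes, and the pairs $(i,j)$ with $B_i\subset I_j$. As functions on the cube, $c_0,\dots,c_i$ are determined by the skeleton and $B_1,\dots,B_i$. The later blocks enter only through their sizes and incidences.

**Step 2: the estimator.** Set aside $\lfloor n/2\rfloor$ labelled pairs. Apply Theorem 1 to the remaining inputs, of which there are at least $N/2$, and call their empirical measure $\hat Q$. Take $\kappa=mk_h$, and let $\mathcal A$ consist of

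- the sets $\{|g'|\le2h\}$ with $g'\in\mathcal M_h$;
- the sets $\{c_i\ne c_{i-1}\}$ of all candidates.

There are at most $|\mathcal M_\varepsilon|(2^m+1)^{mk_\varepsilon}$ candidates, so $\Delta^2\preceq h^s$ by (B.4). Put $\tilde Q=P_X^{\hat S}$. We work on the event of Theorem 1. There $\log(1+|\hat S|)\lesssim\log N$, and
$$
Q'(A)\preceq Q''(A)+h^s\qquad\text{for all }A\in\mathcal A\text{ and }Q',Q''\in\{P_X,\hat Q,\tilde Q\}. \tag{B.6}
$$
By (B.4), $h^s\preceq W/|B_i|$ for every block.

Let $C_1$ be a sufficiently large constant. We *retain* a candidate if

- **(R1)** at most $2^mk_0$ elements of $J$ lie outside $\hat S\cup\bigcup_iB_i$;
- **(R2)** $\hat Q(c_i\ne c_{i-1})\le C_1(\log N)^{C_1}W/|B_i|$ for all $i$.

By (B.6), every retained candidate satisfies
$$
P_X(c_i\ne c_{i-1})\preceq W/|B_i|. \tag{B.7}
$$
The estimator $\hat c$ minimizes the empirical 0-1 risk on the pairs set aside, over the outputs of retained candidates. If no candidate is retained, put $\hat c=1$.

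**Step 3: a good candidate is retained.** Let $g\in\mathcal M_\varepsilon$ and $g'\in\mathcal M_h$ be given by Lemma B.1. That lemma applies to both $P_X$ and $\tilde Q$, since both have density at most $\Lambda$. By (B.6) and (1),
$$
\tilde Q(|f_P|\le h)\le\tilde Q(|g'|\le2h)+\frac{m\Lambda}N\preceq P_X(|f_P|\le3h)+h^s\lesssim h^s. \tag{B.8}
$$

Partition $J\setminus\hat S$ according to membership in $I_1^*,\dots,I_m^*$. Take as blocks the classes with more than $k_0$ elements. Together with $g$, this defines a candidate that satisfies (R1). Under $\tilde Q$, the block coordinates are independent, uniform and independent of $z$. Also $f_P$ is a function of $(z,v_1,\dots,v_p)$ that is $L$-Lipschitz in each $v_i$.

Let $v'$ be an independent copy of $(v_1,\dots,v_p)$, and put
$$
c_i'=\operatorname{sgn}f_P(z,v_1,\dots,v_i,v'_{i+1},\dots,v'_p).
$$
Redefine $c_p'$ as $\operatorname{sgn}g$ on $\{|g|>\varepsilon\}$. This changes it only inside $\{|f_P-g|>\varepsilon\}$.

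For each value of $v'$, the sequence $(c_i')$ is a chain, so its cost is at least that of $(c_i)$. Before the redefinition, $c_i'$ and $c_{i-1}'$ differ only by resampling $v_i$. Average over $z$ and $v'$, and use Lemma B.2, (B.8) and (B.4):
$$
\sum_i|B_i|\,\tilde Q(c_i\ne c_{i-1})\le\sum_i2\Big(|B_i|+\frac Lh\Big)\tilde Q(|f_P|\le h)+\frac{m\Lambda k_\varepsilon}N\preceq W .
$$
By (B.6), condition (R2) holds if $C_1$ is large enough.

We have $c_p=\operatorname{sgn}f_P$ wherever $|f_P|>2\varepsilon$ and $|f_P-g|\le\varepsilon$. Hence $\mathcal E_P(c_p)\lesssim\varepsilon^{s+1}$. By (B.7), the output $c^\circ$ of this candidate differs from $c_p$ with probability $\preceq\varepsilon^{s+1}$. Therefore
$$
\mathcal E_P(c^\circ)\preceq\varepsilon^{s+1}. \tag{B.9}
$$

**Step 4: uniform deviations.** Condition on the inputs used for screening. By (R1), the logarithm of the number of retained skeletons is at most a constant times
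$$
\varepsilon^{-\rho}+k_\varepsilon\log(2+|\hat S|)+k_0\log d\preceq n\varepsilon^{s+2}.
$$
The blocks are ordered by size. Hence, for each $k$, the logarithm of the number of retained pairs $(c_{i-1},c_i)$ with $|B_i|=k$ is $\preceq n(\varepsilon^{s+2}+k\mu)$.

Let $c^*=\operatorname{sgn}f_P$. For a classifier $c$, let $Z(c)$ be the empirical risk of $c$, minus that of $c^*$, minus $\mathcal E_P(c)$. The summands of $Z(c)-Z(c')$ are bounded and have variance at most $P_X(c\ne c')$.

Apply Bernstein's inequality with a union bound. With probability at least $1-1/n$, the next two bounds hold for all retained candidates. For $1\le i\le i^*$ and $k=|B_i|$, by (B.7) and (B.5),
$$
|Z(c_i)-Z(c_{i-1})|\preceq\sqrt{\frac Wk\big(\varepsilon^{s+2}+k\mu\big)}+\varepsilon^{s+2}+k\mu\lesssim\varepsilon^{s+1}.
$$
At the start of the chain,
$$
|Z(c_0)|\preceq\sqrt{P_X(c_0\ne c^*)\,\varepsilon^{s+2}}+\varepsilon^{s+2}.
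$$

Let $c=c_{i^*}$ be the output. By (B.7) and (B.5), $P_X(c_0\ne c)\preceq\varepsilon^s$. Also
$$
P_X(c\ne c^*)\le P_X(|f_P|\le\varepsilon)+\mathcal E_P(c)/\varepsilon .
$$
Since $i^*\le2^m$, we obtain
$$
|Z(c)|\preceq\varepsilon^{s+1}+\sqrt{\varepsilon^{s+1}\mathcal E_P(c)} .
$$
The definition of $\hat c$ gives $\mathcal E_P(\hat c)\le\mathcal E_P(c^\circ)+|Z(c^\circ)|+|Z(\hat c)|$. With (B.9), this yields $\mathcal E_P(\hat c)\preceq\varepsilon^{s+1}$. The excluded events have probability $O(1/n)$, and $1/n\le\varepsilon^{s+1}$. ∎

### B.4 Proof of Theorem 5

We first describe a construction that also serves for Theorem 6.

**The distributions.** Define $a\in(0,1/2)$ by $(1-2a)^{-1}=(1+\Lambda)/2$. Fix a smooth $\gamma:[0,1]\to[0,1]$ that vanishes on $[0,a]$ and equals $1$ on $[2a,1]$.

Split the coordinates into $x_1$, then $k\le d_\star$ groups of size $D\ge2$, and a remainder $z$. A *transversal* $I$ contains one coordinate from each group. Take numbers $0\le\delta\le\varepsilon\le1/16$, $w\in(0,1)$ and $\theta\in[1/2,1-2\varepsilon]$, and a law $\pi$ on $[0,1]$ with
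$$
\pi\big((\theta+2\varepsilon,1]\big)\ge\frac1{4k},\qquad \pi\big([\theta-2\varepsilon,1]\big)\le\frac3{4k}. \tag{B.10}
$$

Let $Q_1$ be uniform on $\{x_1\ge2a\}$. Under $Q_0$, let $x_1$ be uniform on $[0,a]$, let each grouped coordinate have law $\pi$, and let $z$ have a law $\zeta$, all independently.

Let $\xi=\xi(z)\in[-1,1]$ be a random function, and write $y=M_I-\theta$. Define $P_{I,\xi}$ by
$$
f_{P_{I,\xi}}=\max\Big\{\tfrac13\mathbf T_\varepsilon(y-\delta\xi),\ 2\gamma(x_1)-1\Big\},\qquad (P_{I,\xi})_X=(1-w)Q_1+w\,\chi_{I,\xi}Q_0 .
$$
Here $\chi_{I,\xi}$ is a probability density with respect to $Q_0$ that equals $1$ on $\{|y|>2\varepsilon\}$. In the proof of Theorem 5 we take $\delta=0$, $\chi_{I,\xi}=1$, and $\zeta$ uniform.

**The compositional assumption.** Suppose that the layers $F_0,\dots,F_3$ produce $M_I$, $\gamma(x_1)$, and $b_0+\frac\delta2\xi$ for a constant $b_0\in[0,1]$. This is immediate when $\delta=0$. Put $c=\frac13(1-\theta)+\frac23b_0\in[\varepsilon/3,1]$, and continue as follows.

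- $F_4$ forms $\frac13(1-M_I)+\frac23(b_0+\frac\delta2\xi)=c-\frac13(y-\delta\xi)$.
- $F_5$ takes its maximum with the constant $c-\varepsilon/3$.
- $F_6$ applies $t\mapsto(1+c-t)/2$. It also forms $\gamma(x_1)\vee(\frac12-\frac\varepsilon6)$.
- $F_7$ takes the maximum of these two nodes.

The result is $(1+f_{P_{I,\xi}})/2$. All these nodes map the unit cube into $[0,1]$. Values are passed through other layers by maxima over singletons.

**The noise condition.** We have $f_{P_{I,\xi}}=1$ on the support of $Q_1$. For $t\ge\varepsilon/3$, condition (1) therefore holds as soon as
$$
w\le(\alpha\wedge1)(\varepsilon/3)^s. \tag{B.11}
$$
The range $t<\varepsilon/3$ is checked separately in each case.

**Lemma B.3.** *There is an absolute constant $c_1>0$ with the following property. Let $\mathcal P$ be one of the three models, and suppose that it contains all $P_{I,\xi}$. Assume (B.10), (B.11) and $nw\varepsilon^2\le c_1k\log D$. Assume also that, for every $I$ and independent copies $\xi,\xi'$,*
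$$
\mathbb E\exp\Big(Nw\int(\chi_{I,\xi}-1)(\chi_{I,\xi'}-1)\,dQ_0\Big)\le e. \tag{B.12}
$$
*Then $\mathfrak R(\mathcal P)\gtrsim w\varepsilon$.*

*Proof.* If $k\log D$ is less than a constant, then
$$
w\varepsilon=(w\varepsilon^2)^{\frac{s+1}{s+2}}(w\varepsilon^{-s})^{\frac1{s+2}}\lesssim n^{-\frac{s+1}{s+2}}\le\psi_n,
$$
and (F5) applies. So assume that $k\log D$ is large.

A uniform transversal agrees with a given one in at least $3k/4$ groups with probability at most $\min\{e^{-k/8},2^kD^{-3k/4}\}\le D^{-c_2k}$, where $c_2>0$ is absolute. Greedy selection gives a family $\mathcal I$ of at least $D^{c_2k}$ transversals, any two of which differ in more than $k/4$ groups.

For a function $f$, put
$$
\mathcal L_I(f)=\tfrac13w\varepsilon\,Q_0\big(|M_I-\theta|>2\varepsilon,\ \operatorname{sgn}f\ne\operatorname{sgn}(M_I-\theta)\big).
$$
Then $\mathcal L_I(f)\le\mathcal E_{P_{I,\xi}}(f)$ for every $\xi$. For distinct $I,I'\in\mathcal I$, condition (B.10) gives
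$$
Q_0\big(M_{I'}<\theta-2\varepsilon,\ M_{I\setminus I'}>\theta+2\varepsilon\big)\ge\tfrac14(1-e^{-1/16}).
$$
Hence $\mathcal L_I(f)+\mathcal L_{I'}(f)\gtrsim w\varepsilon$.

Let $\bar P_I$ be the law of all the data under $P_{I,\xi}$, averaged over $\xi$. Define a reference law $\bar P$ by drawing the inputs from $(1-w)Q_1+wQ_0$, with label $1$ on $\{x_1\ge2a\}$ and a fair label elsewhere.

For the $N$ inputs, the likelihood ratio of $\bar P_I$ to $\bar P$ has second moment
$$
\mathbb E\Big(1+w\int(\chi_{I,\xi}-1)(\chi_{I,\xi'}-1)\,dQ_0\Big)^N\le e .
$$
So the inputs contribute at most $1$ to $\mathrm{KL}(\bar P_I\|\bar P)$. By the chain rule, convexity and $\mathrm{kl}(\frac{1+t}2\|\frac12)\le t^2$, the labels contribute at most $nw\varepsilon^2$.

If $c_1\le c_2/4$, Fano's inequality shows that every test for $I\in\mathcal I$ has average error probability at least $1/2$. Apply this to a minimizer of $I\mapsto\mathcal L_I(\hat f)$. Whenever this test errs, $\mathcal L_I(\hat f)\gtrsim w\varepsilon$. ∎

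Below, $c_0$ is a sufficiently small constant. The terms $\psi_n$ in Theorem 5 come from (F5). Condition (B.12) is trivial when $\chi_{I,\xi}=1$.

*Part 1.* Take $k=\lceil d_\star/4\rceil$ and $D=\lfloor(d-1)/k\rfloor\ge2$, so that $k\log D\gtrsim V$. Take
$$
\theta=\tfrac12,\qquad \varepsilon=\tfrac1{16}(1\wedge V/n)^{\frac1{s+2}},\qquad w=c_0\varepsilon^s .
$$
Let $\pi$ put mass $1/(2k)$ at $1$ and the rest at $0$. Then $|f_{P_{I,\xi}}|\ge\varepsilon/3$ almost surely, and Lemma B.3 applies.

**Parameters for the remaining cases.** Given $0<u\le1$ and $u\le\varrho\le\Phi(u)$, put
$$
k=\Big\lceil\frac{\varrho^{(s+2)/(s+1)}}{4u}\Big\rceil,\qquad \varepsilon=\frac{ku}{16\varrho},\qquad w=\frac{c_0\varrho}{\varepsilon},\qquad \theta=1-\frac1{2k}. \tag{B.13}
$$
The first term of $\Phi$ gives $k\le\lceil d_\star/4\rceil$. We also have $k\varepsilon\le1/16$. For $k=1$ this follows from $u\le\varrho$. For $k>1$ it follows from $k\le\varrho^{(s+2)/(s+1)}/(2u)$ and the second term of $\Phi$. Since $\varepsilon\ge\varrho^{1/(s+1)}/64$,
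$$
w\le64^{s+1}c_0\varepsilon^s,\qquad w\varepsilon^2=\frac{c_0ku}{16},\qquad wk=\frac{16c_0\varrho^2}u,\qquad w\varepsilon=c_0\varrho. \tag{B.14}
$$
In particular (B.11) holds. Also $\varepsilon\ge u/16$, so $k\le1/u$.

Let $\pi^\circ$ be the uniform law on $[0,1]\setminus[\theta-2\varepsilon,\theta+2\varepsilon]$. Both $\pi^\circ$ and the uniform law satisfy (B.10). If $\pi=\pi^\circ$, then $|f_{P_{I,\xi}}|\ge\varepsilon/3$ almost surely, so (1) holds.

*Part 2.* Take $u=1/n$, $\varrho=\Phi(u)$, $D=2$ and $\pi=\pi^\circ$. The density of $Q_0$ is at most $a^{-1}(1-\frac1{4k})^{-2k}\le2/a$. Hence $P_{I,\xi}\in\mathcal P^{\rm dens}$ for small $c_0$, and Lemma B.3 applies.

*Part 3.* If $d<n^6$, then $\Phi(\mu)\le6(\log n)\Phi(1/n)$ and Part 2 suffices. Otherwise take $u=\mu$, $\varrho=\Phi(\mu)$ and $D=\lfloor\sqrt d\rfloor$. There are enough coordinates because $k\le n$.

For $\mathcal P^{\rm tail}$, take $\pi=\pi^\circ$. The removed interval lies at distance between $3/(8k)$ and $5/(8k)$ from $1$, so $\pi^\circ([0,1-t])\le1-t/2$. The left side of (2) is therefore at most $(\frac{1+\Lambda}2+\frac wa)e^{-t|I|/2}$, and (2) holds for small $c_0$.

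For $\mathcal P^{\rm dens}$ with $s\le1$, take $\pi$ uniform. The density of $y$ under $Q_0$ is at most $k$. For $t<\varepsilon/3$,
$$
P_X(|f_{P_{I,\xi}}|\le t)\le6wkt\le wt/\varepsilon\le\alpha\varepsilon^{s-1}t\le\alpha t^s .
$$
Lemma B.3 applies in both cases. ∎

### B.5 Proof of Theorem 6

If $d<N^6$, Part 2 of Theorem 5 suffices, so assume $d\ge N^6$. Put
$$
u=\mu\wedge W,\qquad \varrho=\Phi(u)\wedge\sqrt{uW}=\min\{\Phi(\mu),\sqrt{\mu W},W\}.
$$
Then $1/N\le u\le\varrho$. Use the parameters (B.13), with $\pi$ uniform, $D=\lfloor\sqrt d\rfloor$ and $\delta=h\wedge\varepsilon$. Then $\delta\ge1/(16N)$, and (B.14) gives $wk\le16c_0W$.

Below we choose $\zeta$ with density bounded by a constant, and $\xi$ such that $\zeta(\xi=1)$ and $\zeta(\xi=-1)$ are nonrandom and at least $1/3$. Define
$$
\chi_{I,\xi}=\begin{cases}\mathbb 1\{\xi=1\}/\zeta(\xi=1),&-2\delta\le y<0,\\ \mathbb 1\{\xi=-1\}/\zeta(\xi=-1),&0\le y\le2\delta,\\ 1,&|y|>2\delta.\end{cases}
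$$
For each $y$, this function has $\zeta$-mean $1$. It is therefore a density with respect to $Q_0$, and it leaves the law of $y$ unchanged. It is bounded by $3$, so the marginal of $P_{I,\xi}$ has density at most $\Lambda$ for small $c_0$.

By construction $|y-\delta\xi|\ge\delta$ almost surely under $\chi_{I,\xi}Q_0$. So (1) holds for $t<\delta/3$. If $\delta/3\le t<\varepsilon/3$, then $h=\delta\le3t$, and for small $c_0$,
$$
P_X(|f_{P_{I,\xi}}|\le t)\le wQ_0(|y|\le6t)\le12wkt\le192c_0(3t)^{s-1}t\le\alpha t^s .
$$

It remains to construct $\xi$ in the first four layers and to verify (B.12). This is a second moment calculation in the manner of Ingster and Suslina [7]. The expected number of inputs in the modified band is
$$
\Xi:=NwQ_0(|y|\le2\delta)\le4Nwk\delta\le64c_0Nh^s. \tag{B.15}
$$

**Case 1: $h=N^{-1/(s+\rho)}$.** We use a rank-one pattern of signs, as in lower bounds for spiked matrices [10].

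Fix a smooth $\varphi$ with compact support in $(0,1)^{d_*}$ and $|\varphi|\le1$, such that $\{\varphi=1\}$ and $\{\varphi=-1\}$ have the same positive measure. Put $R=\lceil\delta^{-1/\beta}\rceil$. For signs $\omega=(\omega_j)$ indexed by $j\in\{0,\dots,R-1\}^{d_*}$, let
$$
\varphi_\omega=\sum_j\omega_j\,\varphi(R\,\cdot-j).
$$
The summands have disjoint supports and $\delta R^\beta\le2^\beta$. Hence the Hölder-$\beta$ norm of $\delta\varphi_\omega$ is bounded in terms of $\beta$ and $d_*$.

Let $z^1,z^2$ be disjoint sets of $d_*$ coordinates of $z$. Let $\omega^1,\omega^2$ be independent uniform sign vectors, and put
$$
A_i=\varphi_{\omega^i}(z^i),\qquad \xi=|A_1-A_2|-1 .
$$
The layer $F_0$ forms the four nodes $\frac12\pm\delta A_i$, in addition to $M_I$ and $\gamma(x_1)$. The layer $F_1$ forms $\frac12+\delta(A_1\vee A_2)$ and $\frac12+\delta((-A_1)\vee(-A_2))$. Their average, formed by $F_2$, is $\frac{1+\delta}2+\frac\delta2\xi$, as required.

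Let $\zeta$ be uniform on $\{|A_1|=|A_2|=1\}$. This set does not depend on the signs, and its measure is a positive constant. On it $\xi=-A_1A_2$, so $\zeta(\xi=\pm1)=1/2$.

The exponent in (B.12) equals $\Xi\int\xi\xi'\,d\zeta=\Xi R^{-d_*}Z_1Z_2$. Here $Z_1,Z_2$ are independent, and each is a sum of $R^{d_*}$ random signs divided by $R^{d_*/2}$. Since $Nh^s=h^{-\rho}\le R^{d_*}$, (B.15) gives $b:=\Xi R^{-d_*}\le1/2$ for small $c_0$. Both $Z_i$ are $1$-sub-Gaussian, so
$$
\mathbb Ee^{bZ_1Z_2}\le\mathbb Ee^{b^2Z_1^2/2}\le(1-b^2)^{-1/2}\le e .
$$

**Case 2: $h=\min\{(d_\star\nu)^{1/s},\nu^{1/(s+1)}\}$.** Put
$$
k'=d_\star\wedge\Big\lfloor\frac1{16\delta}\Big\rfloor\in[1,N],\qquad \theta'=1-\frac1{2k'} .
$$
Inside $z$, take $k'$ further groups of size $D$, and let $J$ be a uniform transversal of them. Let $\zeta$ be uniform and
$$
\xi=\delta^{-1}\mathbf T_\delta(\theta'-M_J).
$$
Starting from $M_J$, take the maximum with $\theta'-\delta$, apply $t\mapsto(1-t)/2$, and take the maximum with $(1-\theta'-\delta)/2$. This produces $\frac{1-\theta'}2+\frac\delta2\xi$ in the layer $F_3$.

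Since $\delta\le1/(16k')$, we have $\zeta(\xi=1)\ge7/16$ and $\zeta(\xi=-1)\ge1-e^{-7/16}>1/3$.

Let $J'$ be an independent copy of $J$ and let $j=|J\cap J'|$. For $t=\theta'\pm\delta$, the events $\{M_J\le t\}$ and $\{M_{J'}\le t\}$ have covariance
$$
t^{2k'-j}-t^{2k'}\le j(1-t)\le j/k'
$$
under $\zeta$. The exponent in (B.12) is therefore at most $9\Xi j/k'$.

In the present case $Nh^s\le(d_\star\wedge h^{-1})\log d\le32k'\log d$. By (B.15), $9\Xi/k'\le\frac12\log D$ for small $c_0$. Since $j$ is binomial with parameters $k'$ and $1/D$, and $D\ge N^3$,
$$
\mathbb Ee^{9\Xi j/k'}\le(1+D^{-1/2})^{k'}\le e .
$$

Both cases use at most $1+2ND+2d_*\le d$ coordinates. Also $nw\varepsilon^2\le c_0k\log d$ by (B.14). Lemma B.3 now gives $\mathfrak R(\mathcal P^{\rm dens})\gtrsim\varrho$. ∎

## Appendix C. Further Discussions

Throughout this appendix $N=n$ and $s>1$.

**Unrestricted maxima.** If $d_\star\ge n$, then $\Phi(u)=u^{(s+1)/(s+3)}$ for $1/n\le u\le1$, and $h=n^{-1/(s+\rho)}\vee\mu^{1/(s+1)}$. Hence
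$$
\sqrt{\mu W}=\mu^{\frac s{s+1}}\vee\mu^{1/2}n^{-\frac{s-1}{2(s+\rho)}} .
$$
The first expression is at most $\Phi(\mu)$. The second is a weighted geometric mean of $\Phi(\mu)$ and $n^{-(s+1)/(s+\rho)}\le\psi_n$. Thus $\sqrt{\mu W}\le\Phi(\mu)\vee\psi_n$. Since also $W\ge\mu$, the last row of the table reduces to the formula in the abstract.

**The mixed term is needed.** Let $d_\star\ge n$, $\rho>s$ and $\mu=n^{-b}$. The term $\mu^{1/2}n^{-(s-1)/(2(s+\rho))}$ is polynomially larger than all the others when
$$
\frac{s+1}{s+\rho}<b<\frac{2(s+1)}{s+2+\rho}-\frac{s-1}{s+\rho},
$$
and this interval is nonempty. For $s=2$ and $\rho=6$ it is $3/8<b<19/40$. In this range, the cost of selecting coordinates depends on the smoothness of the nodes.

**Bounded maxima.** Let $d_\star$ be fixed and $\mu\ge n^{-s/(s+\rho)}$. The last term of the rate is then of order $\mu^{(s+1)/(s+2)}\wedge\mu^{1-1/(2s)}$. So even for maxima of two variables, the usual exponent of variable selection improves once $s>2$.
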